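\documentclass[12pt,twoside]{report}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\title{Finite-time stability for differential inclusions has no Borel criterion, with applications to neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[chapter]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}
\maketitle

\begin{abstract}
We determine which subsets of a cube of parameters can be the region of finite-time stability of a family of differential inclusions. For Borel families of upper semicontinuous inclusions with compact convex values and linear growth, they are exactly the coanalytic sets. This holds for weak local, weak global and strong local stability. Every coanalytic set occurs already for continuous semialgebraic autonomous vector fields which are globally exponentially stable, in a dimension depending only on the number of parameters. It also occurs for a contracting Hopfield network with constant weights under a periodically switched sign feedback. Hence no criterion that asks for continuous Lyapunov functions subject to a Borel condition is both necessary and sufficient for finite-time stability. There are one-parameter families of both kinds whose stable rational parameters form a $\Pi^1_1$-complete set.\\
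\textbf{Keywords:} finite-time stability, differential inclusions, neural networks, converse Lyapunov theorem, settling time, coanalytic set
\end{abstract}

\chapter{Introduction}
This paper concerns the converse problem for finite-time stability of a differential inclusion $x'\in F(t,x)$: is there a Lyapunov condition which is necessary as well as sufficient? Matusik, Nowakowski, Plaskacz and Rogowski \cite{MNPR} derived weak finite-time stability from the inequality
\begin{equation*}
\inf_{f\in F(t,x)}D_{\uparrow}V(t,x)(1,f)\leq -c(t)g(V(t,x)),
\end{equation*}
under suitable assumptions on the continuous function $V$ and on $c$ and $g$. Here $D_\uparrow$ is the contingent epiderivative. They derived strong finite-time stability from a similar inequality with a supremum. Both conditions bound the settling time near the origin. So they are not necessary, because Bhat and Bernstein \cite{BB} found a finite-time stable planar system whose settling time has no such bound. One may hope to close the gap with a different inequality, with higher derivatives, or with several or even infinitely many continuous functions. We prove that this cannot be done.

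We study families $x'\in F_\theta(t,x)$, $\theta\in[0,1]^k$, of upper semicontinuous inclusions with compact convex values and linear growth, which are Borel in $(\theta,t,x)$. The set of those $\theta$ for which the origin is finite-time stable is called the region of the family. Our main result (Theorem \ref{main}) is the equivalence
\begin{equation*}
E\text{ is the region of some family}\quad\Longleftrightarrow\quad E\text{ is coanalytic}.
\end{equation*}
It holds for each of the three notions of finite-time stability in \cite{MNPR}. To realize a given $E$ we need only continuous semialgebraic autonomous vector fields $f_\theta$ which are real analytic off the origin and satisfy
\begin{equation*}
\langle x,f_\theta(x)\rangle\leq-|x|^2.
\end{equation*}
All their solutions decay exponentially, and the only question is whether they arrive. The dimension depends only on $k$, but we do not estimate it. Dimension two is enough if the fields are only required to be smooth off the origin.

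The parameters accepted by a criterion of the form ``there exist continuous functions satisfying a given Borel condition'' form an analytic set. Some coanalytic sets are not analytic. Hence there is a single one-parameter family on which every sufficient criterion of this form misses uncountably many stable systems (Corollary \ref{nocrit}). Its stable rational parameters form a $\Pi^1_1$-complete set, so they cannot be recognized even with an oracle for all true sentences of arithmetic. Criteria with merely semicontinuous functions need not be Borel and are not excluded; see Remark \ref{scope}.

We then prove the same results for Hopfield networks with activation $\max(x,0)$. We may take constant weights and a periodically switched sign feedback. Alternatively we may take a network of the form studied in \cite{MNPR}, with periodic weights and damping; then $24$ neurons are enough for a non-Borel region. In both cases any two solutions approach each other exponentially. Networks with no dependence on time are not treated.

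For asymptotic stability of autonomous inclusions the converse problem has a positive answer \cite{CLS}. For finite-time stability a converse theorem was proved in \cite{BB} for continuous autonomous equations with forward uniqueness, assuming that the settling time is continuous at the origin. Necessary conditions for inclusions were given in \cite{MP}. On the negative side, reaching the origin in finitely many steps is undecidable for saturated linear maps \cite{BBKT}. Lyapunov stability \cite{Ko} and asymptotic stability \cite{SLL} have recently been proved undecidable for homogeneous polynomial fields. These results rest on the halting problem and do not exclude a converse theorem. Indeed, asymptotic stability has one. Descriptive set theory was applied to ordinary differential equations in \cite{AM}, where uniqueness and global existence are located in the Borel hierarchy.

Several of our tools are borrowed. The coding of analytic sets by trees and nested intervals is classical \cite{Ke}, and the use of sines to detect integers goes back to Richardson \cite{Ri}. Stacks are coded by real numbers as in \cite{KCG,SS}, and maxima and minima are evaluated with few neurons as in \cite{HS}. Working on a sphere, penalizing wrong values of auxiliary variables, and restarting a machine with a growing time budget are devices that appear in \cite{Ko}.

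\chapter{Regions of finite-time stability of a family of differential inclusions}
\setcounter{equation}{0}
In this chapter we describe all regions of finite-time stability. We first show that they are coanalytic. Then we code the complement of a coanalytic set by a tree, and build vector fields for which each branch of the tree yields a solution that is delayed infinitely many times.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $\N=\{1,2,\ldots\}$ and $\Theta=[0,1]^k$. Consider the family
\begin{equation}\label{incl}
x'(t)\in F_\theta(t,x(t)),\qquad \theta\in\Theta,\quad t\geq0,\quad x\in\R^n,
\end{equation}
under the assumptions
\begin{equation}\label{hyp}
\left\{
\begin{array}{l}
F_\theta(t,x)\text{ is nonempty, compact and convex, and }0\in F_\theta(t,0),\\
F_\theta(t,\cdot)\text{ is upper semicontinuous},\\
(\theta,t,x)\mapsto\max_{f\in F_\theta(t,x)}\langle p,f\rangle\text{ is Borel for every }p\in\R^n,\\
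|f|\leq\mu_\theta(t)(1+|x|)\text{ for }f\in F_\theta(t,x),\text{ with }\mu_\theta\text{ locally integrable}.
\end{array}
\right.
\end{equation}

A solution starting from $(t_0,x_0)$ is extended by $x_0$ to $[0,t_0]$ and regarded as an element of $C([0,\infty),\R^n)$. Let $Z(\varepsilon,T)$ be the closed subset of this space consisting of the functions which are bounded by $\varepsilon$ and vanish on $[T,\infty)$. The weak global, weak local and strong local finite-time stability of \cite{MNPR} are, respectively, the following properties.
\begin{itemize}
\item[(WG)] For all $t_0$ and $x_0$ there is $T$ such that some solution from $(t_0,x_0)$ lies in $Z(\infty,T)$.
\item[(WL)] For all $t_0$ and $\varepsilon>0$ there is $\delta>0$ with this property: if $|x_0|<\delta$, then there is $T$ such that some solution from $(t_0,x_0)$ lies in $Z(\varepsilon,T)$.
\item[(SL)] The same as (WL), with ``every solution'' in place of ``some solution''.
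\end{itemize}
Each of them defines a \emph{region}, namely the set of $\theta$ for which it holds.

We call a family satisfying (\ref{hyp}) \emph{regular} if it is autonomous or periodic in $t$, its solutions are unique in forward time, and
\begin{equation}\label{decay}
\langle x,f\rangle\leq-|x|^2\quad\text{for all }f\in F_\theta(t,x).
\end{equation}
Then (WG), (WL) and (SL) all say that every solution reaches the origin. Indeed, by (\ref{decay}) the norm of a solution does not increase, and the solution lies in any given ball around the origin at some multiple of the period. So a regular family has just one region.

A subset $A$ of a Polish space $X$ is \emph{analytic} if it is the projection of a closed set $C\subset X\times\N^{\N}$. Its complement is then \emph{coanalytic}. For $X=\Theta$, call a product of an open rational box and a cylinder in $\N^\N$ a basic set. If $C$ is obtained by removing a recursively enumerable family of basic sets, we say that $\Theta\setminus A$ is \emph{effectively coanalytic}, or $\Pi^1_1$.

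We recall the results that we use. For (i) see \cite[Sections 14, 18, 32]{Ke}, for (ii) and (iii) see \cite[Chapters 3, 4]{Mo}, and for (iv) see \cite{Ma}.
\begin{thm}\label{facts}\
\begin{enumerate}[(i)]
\item In Polish spaces, Borel sets are analytic and coanalytic, and their projections are analytic. The projection of a Borel set with compact sections is Borel. Both classes are closed under countable unions and intersections. Coanalytic sets are closed under universal quantification over a Polish space.
\item There is a $\Pi^1_1$ set $U\subset[0,1]^{k+1}$ such that every coanalytic subset of $[0,1]^k$ equals $\{\theta:(\theta,c)\in U\}$ for some $c\in[0,1]$.
\item There is a $\Pi^1_1$ set $E_*\subset[0,1]$ which is not analytic and whose rational points form a $\Pi^1_1$-complete set.
\item (Davis, Putnam, Robinson, Matiyasevich) Every recursively enumerable set of integer vectors is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.
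\end{enumerate}
\end{thm}
For (iii) one places in two disjoint intervals a copy of the diagonal $\{c:(c,c)\in U\}$, with $k=1$, and a copy of $\{1/i:i\in P\}$, where $P\subset\N$ is $\Pi^1_1$-complete.

\begin{prop}\label{upper}
Under (\ref{hyp}), each of the three regions is coanalytic.
\end{prop}
\begin{prf}
By convexity, the growth bound and Lebesgue's differentiation theorem, a continuous function $x$ solves (\ref{incl}) on $[t_0,\infty)$ if and only if
\begin{equation*}
\langle p,x(t_0+b)-x(t_0+a)\rangle\leq\int_{t_0+a}^{t_0+b}\max_{f\in F_\theta(t,x(t))}\langle p,f\rangle\,dt
\end{equation*}
for all $p\in\mathbb{Q}^n$ and all rational $0\leq a<b$. Hence the set of $(\theta,t_0,x_0,x)$ such that $x$ is a solution from $(t_0,x_0)$ is Borel. Its sections at fixed $(\theta,t_0,x_0)$ are compact \cite[Section 7]{De}. By Theorem \ref{facts}(i), ``some solution lies in $Z(\varepsilon,T)$'' is a Borel condition on $(\theta,t_0,x_0)$, and ``every solution lies in $Z(\varepsilon,T)$'' is a coanalytic one. In the three definitions $\varepsilon$, $\delta$ and $T$ may be taken rational. The remaining quantifiers, over $t_0$ and $x_0$, are universal.
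\end{prf}

From now on fix a $\Pi^1_1$ set $E\subset\Theta$. Put $A=\Theta\setminus E$ and let $C$ be the corresponding closed set. Choose a computable map $l\mapsto(\beta(l),\gamma(l))$ from $\N$ onto $\{0,1\}^k\times\N$ which takes each value infinitely often. For a finite sequence $\sigma=(n_1,\ldots,n_j)$ of positive integers put
\begin{equation*}
\theta_\sigma=\sum_{i=1}^j2^{-i}\beta(n_i),\qquad
\xi_\sigma=\sum_{i=1}^j4^{-(n_1+\cdots+n_i)},\qquad
a_\sigma=4^{n_1+\cdots+n_j}.
\end{equation*}
Consider the product of the cube $\theta_\sigma+[0,2^{-j}]^k$ and the cylinder given by $\gamma(n_1),\ldots,\gamma(n_j)$. Let $\sigma\in\T$ if this product is contained in none of the basic sets removed during the first $j$ steps of the enumeration. Then $\T$ is decidable and closed under taking initial segments.

An infinite sequence $(n_i)$ is a \emph{branch} if all its initial segments are in $\T$. This happens exactly when the pair formed by $\sum_i2^{-i}\beta(n_i)$ and $(\gamma(n_i))_i$ belongs to $C$. Thus
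\begin{equation}\label{tree}
A=\Big\{\sum_{i=1}^\infty2^{-i}\beta(n_i):\ (n_i)\text{ is a branch of }\T\Big\}.
\end{equation}
Any entries of a branch may be replaced by arbitrarily large ones with the same $\beta$ and $\gamma$. The result is a branch which represents the same point of $A$.

To a sequence $\sigma$ of length $j$ we attach the box
\begin{equation*}
K_\sigma=\big\{(\theta,\xi)\in\R^k\times\R:\ 2^j\|\theta-\theta_\sigma\|\leq2,\ a_\sigma|\xi-\xi_\sigma|\leq\tfrac12\big\}.
\end{equation*}

\begin{prop}\label{boxes}\
\begin{enumerate}[(a)]
\item If $(\theta,\xi)\in K_\sigma$ for infinitely many $\sigma\in\T$, then $\theta\in A$.
\item Let a branch $(n_i)$ represent $\theta$, let $\sigma_j=(n_1,\ldots,n_j)$ and $\xi=\lim_j\xi_{\sigma_j}$. Then $0<\xi\leq\frac13$ and
\begin{equation*}
2^j\|\theta-\theta_{\sigma_j}\|\leq1,\qquad 0<a_{\sigma_j}(\xi-\xi_{\sigma_j})\leq\tfrac43\,4^{-n_{j+1}}\leq\tfrac13 .
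\end{equation*}
\end{enumerate}
\end{prop}
\begin{prf}
Let $J_\sigma$ be the interval $a_\sigma|\xi-\xi_\sigma|\leq\frac12$. If $l$ is appended to $\sigma$, the new interval is $\xi_\sigma+a_\sigma^{-1}4^{-l}[\frac12,\frac32]$. These intervals lie in $J_\sigma$ and are disjoint for different $l$. So if $J_\sigma$ meets $J_{\sigma'}$, then one of the two sequences extends the other. The sequences in (a) are therefore initial segments of one branch. Along them $\theta_\sigma\to\theta$, and (\ref{tree}) gives $\theta\in A$. Part (b) follows by summing geometric series.
\end{prf}

\begin{thm}[Planar fields]\label{plane}
Every $\Pi^1_1$ set $E\subset\Theta$ is the region of a regular autonomous family $x'=f_\theta(x)$ in $\R^2$, where $f$ is continuous in $(\theta,x)$ and of class $C^\infty$ for $x\neq0$.
\end{thm}
\begin{prf}
Number the elements of $\T$ by distinct integers $i(\sigma)\in\N$. For $\sigma$ of length $j$ choose a smooth $\psi_\sigma:\R^{k+1}\to[0,1]$ which vanishes outside $K_\sigma$ and equals $1$ when $2^j\|\theta-\theta_\sigma\|\leq1$ and $a_\sigma|\xi-\xi_\sigma|\leq\frac13$. Let $\chi:\R\to[0,1]$ be smooth, nonzero and supported in $(0,1)$. Put $f_\theta(0)=0$ and $f_\theta(x)=-2x/W_\theta(x)$, where
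\begin{equation*}
W_\theta(x)=\frac{|x|^{1/2}}{1+|x|^{1/2}}+\sum_{\sigma\in\T}\chi\big(-\ln|x|-i(\sigma)\big)\,\psi_\sigma\Big(\theta,\frac{x_1}{|x|}\Big).
\end{equation*}
The sum is locally finite for $x\neq0$, and at most one term is nonzero. Hence $W_\theta\leq2$ and $|f_\theta(x)|\leq2|x|^{1/2}+2|x|$. So $f$ is continuous and satisfies (\ref{decay}), which also gives forward uniqueness at the origin.

Solutions move along rays, and $dt=\frac12W_\theta\,ds$ for $s=-\ln|x|$. On a ray with $x_1/|x|=\xi$ the settling time is thus finite exactly when $\sum_\sigma\psi_\sigma(\theta,\xi)<\infty$. By Proposition \ref{boxes} this holds for all $\xi\in[-1,1]$ if and only if $\theta\in E$.
\end{prf}

In Theorem \ref{plane} the whole tree is written into the vector field. A semialgebraic field is given by a finite formula, so its solutions will have to search for the boxes themselves. The next proposition provides the test which they use. The sine of a vector is taken componentwise.

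\begin{prop}\label{poly}
There are $m\in\N$ and a nonnegative polynomial $Q(\theta,\xi,s,u,\zeta)$ with integer coefficients, where $\xi,s\in\R$ and $u,\zeta\in\R^m$, such that $Q^*(\theta,\xi,s,u)=Q(\theta,\xi,s,u,\sin u)$ has the following properties.
\begin{enumerate}[(a)]
\item If $\theta\in E$, $\xi\in\R$ and $R>0$, then $Q^*(\theta,\xi,s,u)\geq1$ for all sufficiently large $s$ and all $\|u\|\leq Rs$.
\item If $\theta\in A$, then there are $\xi\in(0,1)$, numbers $s_j\to\infty$ and vectors $u^j$ with $\|u^j\|\leq s_j$ and $Q^*(\theta,\xi,s_j,u^j)=0$.
\end{enumerate}
\end{prop}
\begin{prf}
The integer vectors $(a_\sigma,a_\sigma\xi_\sigma,2^j,2^j\theta_\sigma)$, where $\sigma\in\T$ and $j$ is the length of $\sigma$, form a recursively enumerable set. By Theorem \ref{facts}(iv) they are exactly the initial parts $(a,b,c,q)\in\mathbb{Z}^{3+k}$ of the integer zeros $\nu=(a,b,c,q,\ldots)\in\mathbb{Z}^r$ of a polynomial $D$. Introduce real variables $u=(\nu,\omega,\lambda,\eta_0,\ldots,\eta_k)$, with $\nu,\omega\in\R^r$, and the expressions
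\begin{equation}\label{list}
\begin{array}{l}
\sin\lambda,\qquad\lambda-3-\sin\eta_0,\qquad \sin\omega_i,\qquad\omega_i-\lambda\nu_i\quad(1\leq i\leq r),\\[2pt]
D(\nu),\qquad s(a\xi-b)-1,\qquad c\theta_i-q_i-\sin\eta_i\quad(1\leq i\leq k).
\end{array}
\end{equation}
Let $L=\deg D+3$, and let $Q^*$ be $s^{2L}$ times the sum of their squares. Replacing the sines by the variables $\zeta$ defines $Q$.

(a) Suppose that $Q^*<1$, $\|u\|\leq Rs$ and $s$ is large. The constants below do not depend on $s$ or $u$. Every expression in (\ref{list}) has modulus less than $s^{-L}$. The first line gives successively
\begin{equation*}
\lambda=\pi+O(s^{-L}),\qquad\omega=\pi\bar\nu+O(s^{-L}),\qquad\nu=\bar\nu+O(s^{1-L})
\end{equation*}
for some $\bar\nu\in\mathbb{Z}^r$. The integer $D(\bar\nu)$ is $O(s^{\deg D-L})$, so it is zero. Let $\sigma\in\T$, of length $j$, correspond to $\bar\nu$. The remaining expressions give
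\begin{equation*}
s\,a_\sigma(\xi-\xi_\sigma)=1+O(s^{2-L}),\qquad 2^j\|\theta-\theta_\sigma\|\leq1+O(s^{1-L}).
\end{equation*}
For large $s$ it follows that $0<a_\sigma(\xi-\xi_\sigma)\leq2/s$ and $(\theta,\xi)\in K_\sigma$. By the first of these facts, a given $\sigma$ arises only from a bounded set of $s$, however many zeros of $D$ correspond to it. By Proposition \ref{boxes}(a) only finitely many $\sigma$ arise. Hence $s$ is bounded.

(b) Take a branch representing $\theta$ and enlarge its entries one after another. When $\sigma_j=(n_1,\ldots,n_j)$ has been fixed, choose an integer zero $\nu^j$ of $D$ corresponding to $\sigma_j$. Then enlarge $n_{j+1}$, keeping $\beta$ and $\gamma$, so that $\frac34\,4^{n_{j+1}}\geq j+\pi(1+\|\nu^j\|)$. For the resulting branch take $\xi$ as in Proposition \ref{boxes}(b), and put
\begin{equation*}
s_j=\frac1{a_{\sigma_j}(\xi-\xi_{\sigma_j})}\geq j+\pi(1+\|\nu^j\|).
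\end{equation*}
All the expressions (\ref{list}) vanish for $s=s_j$, $\nu=\nu^j$, $\lambda=\pi$, $\omega=\pi\nu^j$ and suitable $\eta_i\in[-\frac\pi2,\frac\pi2]$. This defines $u^j$.
\end{prf}

\begin{thm}[Semialgebraic fields]\label{alg}
For every $\Pi^1_1$ set $E\subset\Theta$ there are $n,N\in\N$ and a regular autonomous family $x'=f_\theta(x)$ in $\R^n$ with region $E$. The map $f$ is continuous in $(\theta,x)$. For $x\neq0$ it is real analytic and is a rational function, with rational coefficients, of $\theta$, $x$ and $|x|^{1/N}$.
\end{thm}
\begin{prf}
Take $m$ and $Q$ from Proposition \ref{poly}. Let $d$ be the total degree of $Q$, and put $n=4m+5$, $R=m+2$, $N=2d+12$.

\emph{Step 1. A system on a sphere.} Write $y=(w,z,\xi,v,p)\in\mathbb{C}^m\times\mathbb{C}^m\times\R\times\R^2\times\R^2=\R^n$. For $s>0$ put $u_l=s\im w_l$ and
\begin{equation*}
\Lambda=\sum_{l=1}^m\frac{s^4|z_l-1|^2}{1+s^6u_l^2},\qquad
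H=\frac{v_1^2v_2^2\,s^{d+1}}{1+\big(s\,Q(\theta,\xi,s,u,\im z)\big)^{d+3}}.
\end{equation*}
With a dot denoting $d/ds$, consider the system
\begin{equation}\label{sphere}
\left\{
\begin{array}{ll}
\dot w_l=\ii|w_l|^2w_l, & \dot z_l=\ii\big(\im w_l+s|w_l|^2\re w_l\big)z_l,\qquad\dot\xi=0,\\[2pt]
\dot v_1=-\Lambda v_1v_2^2, & \dot v_2=\Lambda v_1^2v_2,\\[2pt]
\dot p_1=-(Hp_1-p_2/s)\,p_2,\quad & \dot p_2=(Hp_1-p_2/s)\,p_1 .
\end{array}
\right.
\end{equation}
Here $u$ searches for zeros of $Q^*$, and $z$ supplies the sines. The variable $v$ switches $H$ off if $z$ has a wrong initial value, and $p$ remembers each success for a while.

Write (\ref{sphere}) as $\dot y=G_\theta(s,y)$. Each of $|w_l|$, $|z_l|$, $\xi$, $|v|$, $|p|$ is constant. So $\langle y,G_\theta\rangle=0$, and solutions on the sphere $|y|=R$ exist for all $s>0$. On this sphere $|G_\theta|\leq C(s^{-1}+s^{d+4})$. Moreover $\dot z_l=\ii\dot u_lz_l$, so that
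\begin{equation}\label{phase}
z_l=c_le^{\ii u_l}\quad\text{with constants }c_l\in\mathbb{C}.
\end{equation}

\emph{Step 2. The vector field.} For $x\neq0$ use the coordinates $s=|x|^{-1/N}$, $y=Rx/|x|$. Put $f_\theta(0)=0$ and
\begin{equation*}
f_\theta(x)=\frac1W\Big(-\frac Ns\,x+\frac{|x|}R\,G_\theta(s,y)\Big),\qquad W=\frac1{s(1+s)}+\frac{p_2^2}{R^2s}.
\end{equation*}
All denominators are positive, so $f$ has the stated form for $x\neq0$. From $1/W\leq s(1+s)$ and $sW\leq2$ we get
\begin{equation*}
|f_\theta(x)|\leq C(1+s^{d+6})|x|=C\big(|x|+|x|^{1/2}\big),\qquad
\langle x,f_\theta(x)\rangle=-\frac N{sW}|x|^2\leq-|x|^2 .
\end{equation*}
Thus $f$ is continuous and the family is regular. In the new coordinates $x'=f_\theta(x)$ becomes (\ref{sphere}) together with $dt=W\,ds$. Hence a nonzero solution reaches the origin in finite time if and only if the corresponding solution of (\ref{sphere}) satisfies
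\begin{equation}\label{finite}
\int_1^\infty\frac{p_2(s)^2}{s}\,ds<\infty .
\end{equation}

\emph{Step 3. If $\theta\in E$, then (\ref{finite}) holds for every solution.} Since $p_2^2/s=\dot p_1+Hp_1p_2$ and $p$ is bounded, it is enough to show that $\int_1^\infty H\,ds<\infty$.

If all $c_l$ in (\ref{phase}) equal $1$, then $\im z=\sin u$. By Proposition \ref{poly}(a) we have $Q\geq1$, and hence $H\leq R^4s^{-2}$, for large $s$.

Suppose that $c_l\neq1$ for some $l$. The function $\im w_l$ vanishes on an arithmetic progression of points $\tau$, also when $w_l=0$, and its derivative is bounded by $R^3$. So $|u_l|\leq s^{-3}$ on $[\tau-R^{-3}\tau^{-4},\tau]$. For large $\tau$ these intervals are disjoint, and on them $|z_l-1|\geq\frac12|c_l-1|$ and $\Lambda\geq\frac18s^4|c_l-1|^2$. Each of them contributes at least a fixed positive amount to $\int\Lambda\,ds$. Therefore $\int_1^s\Lambda$ grows at least linearly in $s$. If $v_1v_2$ vanishes once, it vanishes identically and $H=0$. Otherwise
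\begin{equation*}
\frac d{ds}\,\frac{v_1}{v_2}=-\Lambda|v|^2\,\frac{v_1}{v_2}.
\end{equation*}
Then $|v_1v_2|\leq R^2|v_1/v_2|$ decays exponentially, and $H\leq v_1^2v_2^2s^{d+1}$ is integrable.

\emph{Step 4. If $\theta\in A$, then (\ref{finite}) fails for some solution.} Take $\xi$, $s_j$, $u^j$ from Proposition \ref{poly}(b). For $\rho\in(1,2)^m$ let $w_l(s)=\rho_le^{\ii\rho_l^2s}$, so that $u_l(s)=s\rho_l\sin(\rho_l^2s)$. The set
\begin{equation*}
U_j=\big\{\rho\in(1,2)^m:\ Q^*(\theta,\xi,s_j,u(s_j))<1/(2s_j)\big\}
\end{equation*}
is open. On every subinterval of $(1,2)$ longer than $\pi/s_j$ the function $\rho_l\sin(\rho_l^2s_j)$ takes all values in $[-1,1]$, and in particular the value $u^j_l/s_j$. Hence $U_j$ meets every cube in $(1,2)^m$ whose side exceeds $\pi/s_j$. By Baire's theorem some $\rho$ belongs to infinitely many $U_j$. Fix it, and consider only large $j$ with $\rho\in U_j$.

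Complete $w$ and $\xi$ to a solution of (\ref{sphere}) by taking $z_l=e^{\ii u_l}$, $p(1)=(1,0)$ and $v_1(1)=v_2(1)>0$. Since $R^2>5m+2$, we can choose $v(1)$ so that $|y|=R$. Now $|z_l-1|\leq|u_l|$, so $\Lambda\leq ms^{-2}$. Consequently $v_1v_2$ is bounded below by a positive constant for $s\geq1$.

Along this solution the arguments of $Q$ and their derivatives are $O(s)$, so $|dQ/ds|\leq Cs^d$. Thus there is $c>0$ such that $sQ\leq1$ on $I_j=[s_j-cs_j^{-d-1},s_j]$. It follows that $\int_{I_j}H\,ds\geq\kappa$ with $\kappa>0$ independent of $j$.

Write $p=(\cos\varphi,\sin\varphi)$ with $\varphi(1)=0$. Then $\dot\varphi=H\cos\varphi-s^{-1}\sin\varphi$. So $\varphi$ stays in $[0,\frac\pi2]$ for $s\geq1$, and
\begin{equation}\label{mono}
\frac d{ds}(s\varphi)\geq sH\cos\varphi\geq0 .
\end{equation}
Either $\varphi\geq\frac\pi3$ somewhere in $I_j$, or $\cos\varphi\geq\frac12$ throughout $I_j$. Since $I_j\subset[s_j/2,s_j]$, in both cases (\ref{mono}) gives $\varphi(s_j)\geq\kappa_1=\min(\frac\pi6,\frac\kappa4)$. By (\ref{mono}) again, $\varphi\geq\kappa_1/2$ on $[s_j,2s_j]$. Hence
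\begin{equation*}
\int_{s_j}^{2s_j}\frac{p_2^2}s\,ds\geq\sin^2(\kappa_1/2)\ln2
\end{equation*}
for infinitely many $j$, and (\ref{finite}) fails.
\end{prf}

\begin{thm}[Regions of finite-time stability]\label{main}
For every $k$ there is $n(k)$ such that the following properties of a set $E\subset[0,1]^k$ are equivalent.
\begin{enumerate}[(a)]
\item $E$ is coanalytic.
\item $E$ is the (WG), (WL) or (SL) region of a family satisfying (\ref{hyp}).
\item $E$ is the region of a regular autonomous family in $\R^{n(k)}$ whose right-hand side is continuous and semialgebraic in $(\theta,x)$, and real analytic for $x\neq0$.
\item $E$ is the region of a regular autonomous family in $\R^2$ whose right-hand side is continuous in $(\theta,x)$, and smooth for $x\neq0$.
\end{enumerate}
\end{thm}
\begin{prf}
Each of (c) and (d) implies (b), and (b) implies (a) by Proposition \ref{upper}. Apply Theorems \ref{alg} and \ref{plane} to the set $U$ of Theorem \ref{facts}(ii), which depends only on $k$. Fixing the last parameter at a suitable real value shows that (a) implies (c) and (d).
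\end{prf}

A \emph{Borel criterion} for a family consists of a Polish space $\mathcal V$ of certificates and a Borel set $\mathcal R\subset\Theta\times\mathcal V$. It \emph{accepts} $\theta$ if $(\theta,V)\in\mathcal R$ for some $V\in\mathcal V$. It is \emph{sufficient} if the origin is finite-time stable for every accepted $\theta$.

\begin{cor}[No Borel criterion]\label{nocrit}
There is a family as in Theorem \ref{alg}, with $\theta\in[0,1]$, for which every sufficient Borel criterion fails to accept uncountably many finite-time stable parameters. The stable rational parameters of this family form a $\Pi^1_1$-complete set. The same holds for a planar family as in Theorem \ref{plane}.
\end{cor}
\begin{prf}
Take a family whose region is the set $E_*$ of Theorem \ref{facts}(iii). The accepted parameters form an analytic subset of $E_*$. If only countably many points of $E_*$ were left out, then $E_*$ would be analytic.
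\end{prf}

\begin{rem}\label{scope}\
\begin{enumerate}
\item Lyapunov conditions of the usual kind are Borel criteria. Let $\mathcal V$ be a countable product of spaces of continuous, $C^r$ or locally integrable functions. Let $P$ be a $\sigma$-compact metric space and let $\Psi$ be continuous on $\Theta\times\mathcal V\times P$. Then ``$\Psi(\theta,V,\cdot)\leq0$ on $P$'' and ``$\Psi(\theta,V,\cdot)<0$ on $P$'' are $G_\delta$ conditions, and countable conjunctions and disjunctions of them are Borel. In our families solutions depend continuously on $(\theta,t_0,x_0)$, so $\Psi$ may also involve solutions. An example is
\begin{equation*}
V(t,x(t))\leq V(t_0,x_0)-\int_{t_0}^tc(\tau)g(V(\tau,x(\tau)))\,d\tau ,
\end{equation*}
the inequality through which the contingent conditions of \cite{MNPR} act. The side conditions on the integrals of $c$ and $1/g$ are Borel too.
\item For a regular autonomous system the settling time is lower semicontinuous, and where it is finite and positive it decreases at unit rate along solutions. So finite-time stability is equivalent to the existence of a finite, nonnegative, lower semicontinuous function which decreases at unit rate off the origin. By Corollary \ref{nocrit}, such a condition cannot be rewritten as a Borel criterion.
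\item Dimension two in Theorem \ref{main}(d) is the least possible. The solutions of a regular scalar system are ordered, so it is finite-time stable exactly when the two solutions from $(0,\pm1)$ reach the origin. This is a Borel condition.
\item Regard one of two parameters as a gain at our disposal. By Theorem \ref{main}, the set of values of the other parameter for which some gain gives finite-time stability can be the projection of an arbitrary coanalytic subset of $[0,1]^2$.
\end{enumerate}
\end{rem}

\chapter{Applications to neural networks}
\setcounter{equation}{0}
A neural network which is known to converge need not complete its task in finite time. We show that the second question has no Borel criterion even when the first is settled by contraction. The change of time used in Chapter 2 destroys the form of a network, so a different construction is needed.

Write $x^+=\max(x,0)$, componentwise for vectors. We consider the Hopfield network \cite{H} with constant weights and an intermittent sign feedback
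\begin{equation}\label{net1}
x_i'\in-\lambda x_i+\sum_{j=1}^nb_{ij}x_j^+-a_i(t)\Sgn(x_i),\qquad i=1,\ldots,n,
\end{equation}
where $\Sgn(0)=[-1,1]$ and $\Sgn(x)=\{\sgn x\}$ otherwise. We also consider the network
\begin{equation}\label{net2}
x_i'=-\lambda x_i-a_i(t)|x_i|^{1/2}\sgn x_i+\sum_{j=1}^nb_{ij}(t)x_j^+,\qquad i=1,\ldots,n,
\end{equation}
which is a special case of the model in \cite[Chapter 3]{MNPR}. The functions $a_i(t)\in\{0,1\}$ and $b_{ij}(t)$ are constant between consecutive integers and have a common integer period. We call $a(\cdot)$ the \emph{schedule}, and say that neuron $i$ is \emph{damped} when $a_i(t)=1$.

We always take for $\lambda$ an integer exceeding the operator norm of $B=(b_{ij})$ by at least $1$, for all $t$ and $\theta$. The map $x\mapsto x^+$ is $1$-Lipschitz and the damping terms are monotone. So both right-hand sides satisfy
\begin{equation}\label{contr}
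\langle x-\tilde x,f-\tilde f\rangle\leq-|x-\tilde x|^2\qquad\text{for }f\in F_\theta(t,x),\ \tilde f\in F_\theta(t,\tilde x).
\end{equation}
In particular the families below are regular.

We keep the $\Pi^1_1$ set $E$, its complement $A$ and the tree $\T$. We first describe $A$ by a piecewise affine map. Every initial point must be taken into account, including those which code nothing.

\begin{prop}\label{map}
Let $d=k+7$. There are finitely many pairwise disjoint closed rational boxes $P_i\subset[0,\infty)^d$, and affine maps $\ell_i:\R^d\times\R^k\to\R^d$ with rational coefficients, with the following property. Let $O$ be the union of the interiors of the boxes, and let $\phi_\theta(p)=\ell_i(p,\theta)$ for $p\in P_i$. Then $\theta\in\Theta$ belongs to $A$ if and only if some forward orbit of $\phi_\theta$ stays in $O$ forever.
\end{prop}
\begin{prf}
Consider a machine with three infinite stacks of bits and a register $e\in\R^k$ which it never tests. The first stack is the input and is only popped. The other two start as $111\ldots$ and serve as the tape of a Turing machine. Let $\mathbf 1=(1,\ldots,1)$. For $j=1,2,\ldots$ the machine acts as follows. It pops the input up to and including the next $1$, and calls the number of popped bits $n_j$. It decides whether $(n_1,\ldots,n_j)\in\T$. If not, it halts. Otherwise it replaces $e$ by $2e-\mathbf 1-\beta(n_j)$. Let $0$ be the halting state, and number the other states by positive integers, with $1$ the initial one.

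Code a stack $\omega_1\omega_2\ldots$ by $\eta=\sum_i\omega_i4^{-i}$. If it contains infinitely many ones, then $\eta$ is interior to $I_{\omega_1}$, where $I_0=[0,\frac18]$ and $I_1=[\frac14,\frac38]$. Popping is the map $\eta\mapsto4\eta-\omega_1$, and pushing a bit $\omega$ is $\eta\mapsto(\eta+\omega)/4$. A step is determined by the state $q\geq1$ and the top bits $\omega,\omega',\omega''$. So it is given by an affine map on the box
\begin{equation*}
[q-\tfrac14,q+\tfrac14]\times I_\omega\times I_{\omega'}\times I_{\omega''}\times[0,3]^k .
\end{equation*}
These boxes are disjoint. Let $\psi$ be the resulting map on their union, let $O'$ be the union of their interiors, and put $y_0(\xi,\theta)=(1,\xi,\frac13,\frac13,\theta+\mathbf 1)$. We claim that
\begin{equation}\label{claim}
\theta\in A\iff\text{for some $\xi$ the $\psi$-orbit of $y_0(\xi,\theta)$ stays in $O'$ forever.}
\end{equation}
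After $j$ updates of the register we have $e=\mathbf 1+2^j(\theta-\theta_{\sigma_j})$, where $\sigma_j=(n_1,\ldots,n_j)$. If a branch represents $\theta$, take $\xi=\lim_j\xi_{\sigma_j}$. The machine then reads this branch and never halts. All stacks contain infinitely many ones, and $e\in[1,2]^k$. So the orbit stays in $O'$.

Conversely, an orbit of $y_0(\xi,\theta)$ in $O'$ describes a run which does not halt, the current input bit being the index of the interval that contains the second coordinate. This coordinate is positive, and it is multiplied by $4$ whenever a zero is popped. So every search for a $1$ ends, and the machine reads a branch of $\T$. Since $e$ is bounded, this branch represents $\theta$. This proves (\ref{claim}).

To remove the restriction on the initial point, add three coordinates and write $p=(y,\xi,a,b)$. For each box $P$ of the machine define
\begin{equation*}
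\phi_\theta(p)=\left\{
\begin{array}{ll}
(\psi(y),\ \xi,\ 4a,\ b) & \text{on }P\times[0,1]\times[0,1]\times[0,1],\\
(y_0(\xi,\theta),\ \xi,\ b,\ b/4) & \text{on }P\times[0,1]\times[2,4]\times[0,1].
\end{array}
\right.
\end{equation*}
Along an orbit that stays in $O$ we have $a>0$, so the second rule is used infinitely often. Hence $b\to0$, and the number of steps between consecutive uses tends to infinity. Thus arbitrarily long initial parts of the $\psi$-orbit of $y_0(\xi,\theta)$ lie in $O'$, and $\theta\in A$. Conversely, if $\xi$ is as in (\ref{claim}), then the orbit of $(y_0(\xi,\theta),\xi,3,\frac34)$ stays in $O$.
\end{prf}

Next we express this map by operations which a network can perform exactly. A \emph{program} is a finite list of instructions on real registers $z_1,z_2,\ldots$, each of one of the forms
\begin{equation}\label{instr}
z_i:=0,\qquad\qquad z_i:=z_i+c\,\frac{(z_j^+)^3}{(z_l^+)^2}\quad(i\notin\{j,l\}).
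\end{equation}
We require that $z_j^+\leq z_l^+$ whenever the second instruction is executed, whatever the initial contents of the registers, and we read $0/0$ as $0$. For $l=j$ this instruction adds $cz_j^+$ to $z_i$. A program defines a positively homogeneous map.

\begin{prop}\label{prog}
There is a program on $3k+19$ registers such that $\theta\in E$ if and only if every initial content becomes zero after finitely many runs. All its coefficients $c$ are $\pm1$, except in $k$ instructions, independent of $E$, whose coefficients are $\theta_1,\ldots,\theta_k$.
\end{prop}
\begin{prf}
For $P_i=\prod_l[r_{il},r'_{il}]$ put $\delta_i(p)=\min_l\min(p_l-r_{il},r'_{il}-p_l)$. This function is positive in the interior of $P_i$, zero on its boundary and negative outside. The boxes are compact and disjoint. So for a large integer $K$ the formula
\begin{equation*}
\phi_\theta(p)_j=\max_i\min\big(\ell_i(p,\theta)_j,\ \ell_i(p,\theta)_j+K\delta_i(p)\big)
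\end{equation*}
extends $\phi_\theta$ to $\R^d$ for all $\theta\in\Theta$. The functions $1,\phi_\theta(p)_1,\ldots,\phi_\theta(p)_d$ and $\max_i\delta_i(p)$ are maxima of minima of affine forms in $(p,\theta)$.

Let $X=(X_0,\ldots,X_d)\geq0$. In each form replace $p_l$ by $X_l$ and $\theta_l$ by $\theta_lX_0$, and multiply the constant term by $X_0$. Multiply all forms by a common denominator, so that their coefficients become integers. Denote the positive parts of the resulting functions by $\Phi_0(X),\ldots,\Phi_d(X)$ and $\alpha(X)$, and put
\begin{equation*}
\Gamma(X)=\frac{6\,\alpha(X)^2}{\big(2\alpha(X)+\sum_j\Phi_j(X)\big)^2}\,\Phi(X),
\end{equation*}
with $\Gamma(X)=0$ if the denominator vanishes. If $X_0=0$, then $\alpha(X)=0$. Hence $\Gamma(X)\neq0$ exactly when $X$ is a positive multiple of $(1,p)$ with $p\in O$. In that case $\Gamma(X)$ is a positive multiple of $(1,\phi_\theta(p)^+)$. Since $O\subset(0,\infty)^d$, taking the positive part does not change the orbits that stay in $O$. By Proposition \ref{map}, $\theta\in E$ if and only if every orbit of $\Gamma$ reaches zero.

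It remains to compute $\Gamma$. We use the registers $X_0,\ldots,X_d$, $Y_0,\ldots,Y_d$, $Z_1,\ldots,Z_k$, $\alpha$, $M$, $u$. Their number is $3k+19$. Erase all of them except $X$, and add $\theta_lX_0^+$ to $Z_l$. Any integer combination of the positive parts of other registers can now be loaded into a register, using only $c=\pm1$. This applies in particular to each of the linear forms $L$ above, evaluated at $X^+$. The two operations
\begin{equation*}
u:=M^+-L,\qquad M:=M-u^+
\end{equation*}
replace $M^+$ by $\min(M^+,L^+)$. For $Y_j\geq0$ the operations
\begin{equation*}
u:=M^+-Y_j,\qquad Y_j:=Y_j+u^+
\end{equation*}
replace $Y_j$ by $\max(Y_j,M^+)$. In this way we obtain $Y_j=\Phi_j(X^+)$ and, likewise, $\alpha=\alpha(X^+)$.

Now load $M:=2\alpha+\sum_jY_j$ and erase $X$. We use the identity
\begin{equation*}
6\alpha^2Y_j=(Y_j+2\alpha)^3-2(Y_j+\alpha)^3+Y_j^3-6\alpha^3 .
\end{equation*}
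Each of the four numbers being cubed lies in $[0,M]$. Load them in turn into $u$, and add $\pm u^3/M^2$ to $X_j$ the required number of times. The whole run replaces $X$ by $\Gamma(X^+)$. If $X^+=0$ at the start of a run, then all registers vanish at its end.
\end{prf}

\begin{thm}[Contracting networks]\label{nets}
Let $k\in\N$.
\begin{enumerate}[(a)]
\item There are $n$, $\lambda$ and a matrix $B_\theta$, in which $k$ entries are $\theta_1,\ldots,\theta_k$ and the others are fixed integers, with the following property. Every $\Pi^1_1$ set $E\subset[0,1]^k$ is the region of (\ref{net1}) for a suitable periodic schedule.
\item Every $\Pi^1_1$ set $E\subset[0,1]^k$ is the region of a periodic network (\ref{net2}) with $3k+21$ neurons, whose weights take only integer values and the values $\theta_1,\ldots,\theta_k$.
\end{enumerate}
In both cases (\ref{contr}) holds for all $\theta\in[0,1]^k$.
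\end{thm}
\begin{prf}
(a) Take one neuron for each register. List all instructions of the second form in (\ref{instr}) with $c=\pm1$, together with the $k$ exceptional instructions of Proposition \ref{prog}. This finite list does not depend on $E$. For each instruction $(i,j,l,c)$ in it add two auxiliary neurons $r$, $s$ and the weights
\begin{equation}\label{gadget}
b_{sl}=1,\qquad b_{rj}=6,\qquad b_{rs}=-12,\qquad b_{ir}=c .
\end{equation}
All other weights are zero.

One period corresponds to one run of the program, and each instruction takes two units of time. By default the auxiliary neurons are damped and the registers are not. The only exceptions occur in the first unit of an instruction. For $z_i:=0$ we then damp the register $i$. For $(i,j,l,c)$ we then leave its two auxiliary neurons undamped.

Suppose that $|x|\leq1/(4\lambda)$. By (\ref{contr}) this persists, and it eventually holds for every solution. Then $|x|\leq\frac14$ and $|Bx^+|\leq\frac14$. So a damped neuron satisfies $|x_i|'\leq-\frac34$ as long as $x_i\neq0$. It reaches zero within one unit of time without changing sign, and it stays there while it is damped. In particular, all auxiliary neurons vanish at the end of each instruction that starts in this ball.

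Put $z=e^{\lambda t}x$. An undamped neuron satisfies $z_i'=\sum_jb_{ij}z_j^+$. Consider an instruction at whose start all auxiliary neurons vanish. If it is $z_i:=0$, then no register receives any input, and it is executed exactly. If it is $(i,j,l,c)$, then only the register $i$ can change. At time $\tau\in[0,1]$ after the start we have
\begin{equation*}
z_s=\tau z_l^+,\qquad z_r=6\big(\tau z_j^+-\tau^2z_l^+\big).
\end{equation*}
Since $z_j^+\leq z_l^+$, the register $z_i$ changes by
\begin{equation*}
c\int_0^1z_r^+\,d\tau=c\,\frac{(z_j^+)^3}{(z_l^+)^2},
\end{equation*}
and $z_r\leq0$ at $\tau=1$. In the second unit the neuron $r$ is damped and stays nonpositive, so no register changes. This instruction is therefore executed exactly as well.

Thus, for every solution, each sufficiently late period acts on the registers of $z$ as one run of the program. If $\theta\in E$, every solution reaches the origin by Proposition \ref{prog}. If $\theta\in A$, take a content of the registers which never becomes zero. Multiply it by a small positive number and start from it at $t=0$, with all auxiliary neurons at zero. This solution never reaches the origin.

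(b) Use the registers and a single pair $r$, $s$ of auxiliary neurons. In the first unit of $(i,j,l,c)$ use the weights (\ref{gadget}) and no damping. In the first unit of $z_i:=0$ put $B=0$ and damp the register $i$. In the second unit of every instruction put $B=0$ and damp $r$ and $s$. When $B=0$, a damped neuron of (\ref{net2}) with $|x_i|\leq\frac14$ vanishes within the time $2|x_i|^{1/2}\leq1$. The rest of the proof is unchanged.
\end{prf}

\begin{cor}
Every coanalytic subset of $[0,1]^k$ is the region of a family of contracting periodic networks of each of the forms (\ref{net1}) and (\ref{net2}). The conclusions of Corollary \ref{nocrit} hold for a family (\ref{net1}) in which a single weight varies and all the others are integers. They also hold for a one-parameter family (\ref{net2}) with $24$ neurons.
\end{cor}
\begin{prf}
Apply Theorem \ref{nets} to the set $U$ of Theorem \ref{facts}(ii) and fix the last parameter. For the remaining statements apply it, with $k=1$, to the set $E_*$.
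\end{prf}

The sufficient condition for networks in \cite{MNPR} requires the non-Lipschitz damping to act on all neurons at all times. Once it is allowed to act on them in turn, no Borel criterion characterizes finite-time stability.

\end{document}
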